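# The Price of an Extra Class in Adversarial Training: Sharp Rates via Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the number $K$ of classes affects the statistics of distributional adversarial training in $\mathbb R^d$. For this model, Kim and Kwon proved a generalization bound of order $n^{-1/d}$ and a central limit theorem (CLT) centered at the expected empirical risk. We show that each additional class can worsen the minimax exponent. For $d\ge5$, every nonincreasing sequence in $[1/d,2/d]$ is the sequence of exponents, for $K=2,3,\dots$, of a single admissible cost, and no other sequence occurs. In $\mathbb R^3$, the construction gives a $C^1$ cost for which the population-centered CLT holds with two classes and fails with three. For the power costs $|x-x'|^p$, we find the minimax rate jointly in $n$ and $K$, up to a logarithm at critical exponents.

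## 1. Introduction

Adversarial training fits a classifier against an opponent who may move the data at a cost. When all measurable classifiers are allowed, the binary game is an optimal transport problem [1, 13], and the multiclass game is a multimarginal one [5].

Kim and Kwon [9] used this correspondence to develop a statistical theory for strictly convex costs. They bound the excess risk by a multiple of $W_1(\mu^n,\mu)$, which gives the rate $n^{-1/d}$ for $d\ge3$. When the optimal potential is unique, they also prove a CLT for the empirical risk. It is centered at the expectation, and they reach population centering by smoothing. We ask how far the rate can be improved, and when smoothing can be dropped.

Much is known for ordinary transport between two measures. In high dimension, the empirical cost converges at rate $n^{-2/d}$ for the quadratic cost [3], and at rate $n^{-q/d}$ for costs of Hölder smoothness $q\le2$ [8, 10]. For smooth costs and $d\le3$, there are population-centered limit laws [7]. In classification, dependence on $K$ has been studied through upper bounds for margin classifiers [12]. Adversarial minimax rates have been obtained under smoothness and margin assumptions, with the ordinary Bayes risk as benchmark [17]. We know of no earlier lower bound on the role of $K$ in the model of [9].

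The transport results suggest that the cost determines the exponent, while a fixed $K$ affects only the constant. We show that this is false. More classes let an optimal adversary move points farther, and so expose more of the cost function. In particular, the high-order interactions that can often be discarded in computations [6] may govern the worst-case rate.

### 1.1. Our contributions

- **All exponent sequences occur (Theorem 2.1, Proposition 2.2).** For example, when $d\ge5$, one cost has minimax rate $n^{-2/d}$ with two classes and $n^{-1/d}$ with three. For another, every new class strictly worsens the exponent.
- **A third class can destroy the CLT (Theorem 2.3).** The counterexample has uniform class distributions on boxes and a unique potential.
- **Joint rates in $n$ and $K$ (Theorem 2.4).** For power costs, the dependence on $K$ is polynomial until it saturates. For $d\ge5$, it disappears exactly when $p\ge2d/(d-2)$.

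### 1.2. Problem setting

Let $\Omega$ be the closed unit ball of $\mathbb R^d$, let $\mathcal Y=\{1,\dots,K\}$, and let $\mu$ be a probability measure on $\Omega\times\mathcal Y$. The cost is $c(x,x')=h(x-x')$. We call $h:\mathbb R^d\to[0,\infty)$ *admissible* if it satisfies [9, Assumption 2.1]. That is, $h$ is even, strictly convex and superlinear, $h(0)=0$, and the Gangbo–McCann cone condition holds. The last condition is automatic if $h$ is radial and increasing outside a bounded set, as in all our examples.

A classifier is a Borel map $f=(f_i)_{i\in\mathcal Y}$ from $\mathbb R^d$ to the probability simplex. Its adversarial risk has the dual form [5, 9]
$$
\mathscr R(f;\mu)=1-\mu(f^c),\qquad f^c(x,i)=\inf_z\{f_i(z)+h(x-z)\}.
$$
Put $\mathscr R(\mu)=\inf_f\mathscr R(f;\mu)$, and let $\mu^n$ be the empirical measure of $n\ge2$ independent samples. We study
$$
\mathcal E_K(n)=\inf_{\hat f}\sup_\mu\mathbb E\big[\mathscr R(\hat f;\mu)-\mathscr R(\mu)\big],\qquad
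\mathcal B_K(n)=\sup_\mu\big\{\mathscr R(\mu)-\mathbb E\mathscr R(\mu^n)\big\}.
$$
The infimum runs over all learning rules, possibly randomized. The nonnegative quantity $\mathcal B_K(n)$ is the largest gap between the two centerings of the CLT.

### 1.3. Remarks on cost functions

The following example motivates the construction.

**Example 1.1.** Let $h(u)=|u|^2$. Place equal atoms of class 1 at $v$, of class 2 at $-v$, and of the other $K-2$ classes at the origin. Sending everything to the origin leaves the learner a payoff, accuracy plus attack cost, of $(1+2|v|^2)/K$. Leaving class 1 alone and merging the others leaves $(2+\frac{K-2}{K-1}|v|^2)/K$. The adversary weakly prefers the first attack exactly when
$$|v|^2\le1-1/K.$$

Thus classes that do not move at all increase the range over which two others are transported. We will place one singularity of the cost between each two consecutive thresholds $1-1/K$.

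### 1.4. Notation

We write $g_i(x)=g(x,i)$ and $V(\mu)=1-\mathscr R(\mu)$. The first coordinate vector is $e$, and $B(x,r)$ is a closed ball. Constants in $\lesssim$ and $\asymp$ may depend on $d$, $h$ and $K$, except in Theorem 2.4 and Section 4.5, where they are independent of $K$.

## 2. Main results

**Theorem 2.1 (Prescribed exponents).** *Let $d\ge3$ and $2\ge q_2\ge q_3\ge\dots\ge1$. There is an admissible cost $h$ such that, for every $K\ge2$,*
$$
\mathcal E_K(n)\asymp\mathcal B_K(n)\asymp n^{-\min\{q_K/d,\;1/2\}},
$$
*with an extra factor $\log n$ in the upper bounds if $q_K=d/2$. The difference $h-|\cdot|^2$ is supported in $\Omega$, and its Lipschitz constant can be made arbitrarily small. If every $q_K>1$, then $h$ is $C^1$.*

*Proof.* See Sections 4.2 and 4.3. ∎

For $d\ge5$, there are no other exponent sequences.

**Proposition 2.2 (Necessary conditions).** *For $d\ge3$, every admissible cost and every $K\ge2$,*
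$$n^{-2/d}\lesssim\mathcal E_K(n)\le\mathcal E_{K+1}(n)\lesssim n^{-1/d}.$$

*Proof.* See Section 4.3. ∎

Potentials are recalled in Section 3. As in [9], their uniqueness is understood $\mu$-almost everywhere.

**Theorem 2.3 (Population centering).** *There is an admissible $C^1$ cost on $\mathbb R^3$ with the following properties.*

*(i) If $K=2$ and $\mu$ has a unique optimal potential $g$, then*
$$\sqrt n\big(\mathscr R(\mu^n)-\mathscr R(\mu)\big)\xrightarrow{d}\mathcal N(0,\operatorname{Var}_\mu g).$$

*(ii) For $K=3$, there is a $\mu$ with a unique optimal potential, each of whose classes is uniform on a box, such that*
$$\sqrt n\big(\mathscr R(\mu^n)-\mathscr R(\mu)\big)\to-\infty\quad\text{in probability}.$$

*Proof.* See Section 4.4. ∎

These costs are designed for the purpose. For the usual power costs, the effect of the classes appears when $K$ grows.

**Theorem 2.4 (Joint rates).** *Let $d\ge1$. Take $h(u)=|u|^p$ if $p>1$, and $h(u)=|u|+|u|^2$ if $p=1$. Set*
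$$
\beta=\max\{d/2,\,d/p\},\quad \beta_\infty=\max\{d/2,\,1+d/p\},\quad \gamma=\beta\vee2,\quad\Gamma=\beta_\infty\vee2 .
$$
*Then, uniformly in $n,K\ge2$,*
$$
\mathcal E_K(n)\asymp\mathcal B_K(n)\asymp\min\Big\{\big(K^{\Gamma-\gamma}/n\big)^{1/\gamma},\ n^{-1/\Gamma}\Big\},
$$
*with an extra factor $\log n$ in the upper bounds if $\beta=2$ or $\beta_\infty=2$. Every empirical risk minimizer satisfies the upper bound. The upper bound for $p=1$ holds for every admissible cost.*

*Proof.* See Section 4.5. ∎

Some instances are as follows.

| Cost | Dimension | Rate |
|---|---|---|
| $\lvert u\rvert^2$ | $d=3$ | $\min\{K^{1/4}n^{-1/2},\,n^{-2/5}\}$ |
| $\lvert u\rvert^2$ | $d\ge5$ | $\min\{(K/n)^{2/d},\,n^{-2/(d+2)}\}$ |
| $\lvert u\rvert^p$, $p\ge\frac{2d}{d-2}$ | $d\ge5$ | $n^{-2/d}$ |
| $\lvert u\rvert+\lvert u\rvert^2$ | $d\ge3$ | $\min\{(K/n)^{1/d},\,n^{-1/(d+1)}\}$ |

The last row is the optimal rate over the cost class of [9]. In particular, the constant displayed in [9, Theorem 2.12(i)], where $K$ is fixed, must be allowed to depend on $K$. The best exponent valid uniformly in $K$ is $1/(d+1)$.

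**Remark 2.5.** Requiring every class to have a positive density on $\Omega$ changes neither $\mathcal E_K$ nor $\mathcal B_K$. Indeed, replace each observation $(x,i)$, with probability $\theta$, by a uniform point of $\Omega\times\mathcal Y$. Otherwise replace it by $((1-\theta)x+\theta U,i)$, with $U$ uniform on $\Omega$. A learner can simulate this operation. The functions $f^c$ are uniformly bounded and Lipschitz, so it changes population risks and expected empirical risks by $O(\theta)$. Now let $\theta\to0$.

## 3. Preliminaries

### 3.1. Feasible and saturated potentials

A function $g$ on $E\subset\mathbb R^d\times\mathcal Y$ is *feasible on $E$* if
$$
\sum_{i\in A}\big(g_i(x_i)-h(x_i-z)\big)\le1\tag{3.1}
$$
for all $A\subset\mathcal Y$, $z\in\mathbb R^d$ and $(x_i,i)\in E$. A tuple $(A,z,(x_i))$ is *tight* if equality holds. A *potential* is a bounded continuous function that is feasible on $\mathbb R^d\times\mathcal Y$.

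The $c$-transforms of $[0,1]$-valued functions take values in $[0,1]$ and have a Lipschitz constant depending only on $h$ [9, Lemma 4.1]. Hence every $f^c$ is a potential. Conversely, if $g$ is feasible on $E$, the functions
$$f_i(z)=\sup_{(x,i)\in E}\big(g_i(x)-h(x-z)\big)_+$$
sum to at most one. Adding the remainder to $f_1$ gives a classifier with $f^c\ge g$ on $E$. Therefore
$$
V(\nu)\ge\nu(g)\quad\text{whenever $g$ is feasible on the support of $\nu$.}\tag{3.2}
$$

A potential is *saturated* if its components are $c$-transforms of $[0,1]$-valued functions and every $(x,i)$ belongs to a tight tuple. Let $\mathcal S_K$ be the set of saturated potentials. The next lemma uses successive conjugation, a standard device in multimarginal transport [4].

**Lemma 3.1.** *For every $\nu$, $V(\nu)=\max_{g\in\mathcal S_K}\nu(g)$.*

*Proof.* By Arzelà–Ascoli, a maximizing sequence of functions $f^c$ has a locally uniform limit point $g$, which is an optimal potential with values in $[0,1]$. For $i=1,\dots,K$ in turn, replace $g_i(x)$ by
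$$
\inf\Big\{1+h(x-z)-\sum_{j\in A}\big(g_j(x_j)-h(x_j-z)\big)\Big\},
$$
where $A\subset\mathcal Y\setminus\{i\}$, $z$ and the $x_j$ vary. This does not decrease $g_i$, and it preserves feasibility.

The new function is the $c$-transform of the $[0,1]$-valued function
$$z\mapsto1-\sum_{j\ne i}\sup_x\big(g_j(x)-h(x-z)\big)_+.$$
The infimum is attained, by continuity and coercivity, so every $(x,i)$ now lies in a tight tuple. Later steps preserve feasibility and do not decrease $g$, so these tuples remain tight. ∎

### 3.2. Reduction to an empirical process

Let $\mathcal G$ be either $\mathcal S_K$ or the set of all $f^c$, and put $U_n=\sup_\mu\mathbb E\sup_{g\in\mathcal G}|(\mu^n-\mu)(g)|$. Then
$$
\mathcal B_K(n)\le U_n,\qquad \mathcal E_K(n)\le2U_n+1/n.\tag{3.3}
$$
The first bound follows from $V(\nu)=\sup_{\mathcal G}\nu(g)$. For the second, maximize $\mu^n(g)$ to within $1/n$ over a countable subset of $\mathcal G$ that is uniformly dense on $\Omega\times\mathcal Y$, and output a classifier with $f^c\ge g$. When $\mathcal G=\{f^c\}$, every empirical risk minimizer has expected excess risk at most $2U_n$.

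## 4. Proofs

### 4.1. A general lower bound

Given $v\in\mathbb R^d$ and $\xi\in\partial h(v)$, put
$$\psi(w)=h(v+w)-h(v)-\xi\cdot w\ge0.$$
Since $h$ is even and convex, for all $y,y',z$,
$$
h(y+v-z)+h(y'-v-z)\ge2h(v)+\xi\cdot(y-y')+2\psi\big(\tfrac{y-y'}2\big).\tag{4.1}
$$

A *design* consists of $v$, $\xi$ and the following data:

- integers $m\ge1$ and $L$ with $2m\le L\le K$;
- a finite set $P$, partitioned into $J$ pairs $\{y,y+2\rho e\}$;
- a function $\ell$ on $P$ with $\ell(y')-\ell(y)=\xi\cdot(y'-y)$ on each pair.

Let $\iota_i=1$ for odd $i\le2m$, $\iota_i=-1$ for even $i\le2m$, and $\iota_i=0$ for $2m<i\le L$. The $Z=2JL$ *atoms* are
$$[y,i]=(y+\iota_iv,\,i),\qquad y\in P,\ i\le L,$$
and they are required to lie in $\Omega\times\mathcal Y$. A *cell* consists of the four atoms with $y$ in one pair and $i\in\{2j-1,2j\}$ for one $j\le m$. There are $N=mJ\le Z/4$ cells.

For $\sigma\in\{\pm1\}^N$, define $\varepsilon_\sigma[y,i]=\pm\iota_i\sigma_\kappa$ on the cell $\kappa$. The sign is $-$ at the first point of the pair and $+$ at the second. Set $\varepsilon_\sigma=0$ on the remaining atoms, and let
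$$g^0[y,i]=1/L+h(\iota_iv)+\iota_i\ell(y).$$
Inequality (4.1) gives the following rule for checking feasibility of $g^0+t\varepsilon_\sigma$.

**(P)** Suppose $\ell(y)-\ell(y')=\xi\cdot(y-y')$, and either $y=y'$ or $\psi(\frac{y-y'}2)\ge t$. Then $[y,2j-1]$ and $[y',2j]$ together contribute at most $2/L$ to (3.1).

**Lemma 4.1.** *Let $t>0$ and $\Lambda\ge1$. Suppose that $\psi(\pm2\rho e)\le\Lambda t$, and that $g^0+t\varepsilon_\sigma$ is feasible on the atoms for every $\sigma$. Then*
$$
\min\{\mathcal E_K(n),\mathcal B_K(n)\}\ge\frac{m\,t}{8\Lambda L}\min\big\{1,\sqrt{N/n}\big\}.
$$

*Proof.* We use Assouad's method [15]. Let $\mu_0$ be uniform on the atoms, and set
$$\mu_\sigma=(1+\delta\varepsilon_\sigma)\mu_0,\qquad\delta=(8\Lambda)^{-1}\min\{1,\sqrt{N/n}\}.$$
By (3.2),
$$
Z\big(V(\mu_\sigma)-\mu_\sigma(g^0)\big)\ge Zt\,\mu_\sigma(\varepsilon_\sigma)=4t\delta N.\tag{4.2}
$$

For a classifier $f$, put $G=f^c-g^0$ and define the slack
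$$S[y,i]=f_i(y)+h(\iota_iv)-f^c[y,i]\ge0.$$
Since $\sum_{i\le L}f_i(y)\le1$, summing over the atoms gives
$$\textstyle\sum G\le-\sum S.\tag{4.3}$$
Let $y,y'$ form a pair, in either order, and let $i\le2m$. Testing the infimum defining $f^c[y',i]$ at $y$ gives
$$G[y',i]-G[y,i]\le S[y,i]+\psi(\iota_i(y'-y))\le S[y,i]+\Lambda t.$$

The sum of $\varepsilon_\sigma G$ over the cell $\kappa$ equals $\sigma_\kappa\Delta_\kappa$, where $\Delta_\kappa$ depends only on $f$. The last display shows that $|\Delta_\kappa|\le2\Lambda t+\sum_{[y,i]\in\kappa}S[y,i]$. Let $\bar\Delta_\kappa$ be the truncation of $\Delta_\kappa$ to $[-2\Lambda t,2\Lambda t]$. Since $\delta\le1$, (4.3) absorbs the truncation error, and
$$
Z\mu_\sigma(G)\le\delta\sum_\kappa\sigma_\kappa\bar\Delta_\kappa.\tag{4.4}
$$

If $\sigma$ and $\sigma'$ differ in one coordinate, then $\chi^2(\mu_\sigma,\mu_{\sigma'})\le32\delta^2/Z\le8\delta^2/N$. By Pinsker's inequality, their $n$-fold products are within total variation distance $2\delta\sqrt{n/N}\le1/(4\Lambda)$. Thus, for uniform $\sigma$ and any learner, $\mathbb E[\sigma_\kappa\bar\Delta_\kappa]\le t/2$. By (4.2) and (4.4), the average excess risk is at least $3t\delta N/Z=3t\delta m/(2L)$. This proves the bound for $\mathcal E_K$.

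For the bias, sample from $\mu_0$. By (4.3), $V(\mu_0)\le\mu_0(g^0)$. Choosing $\sigma$ after seeing the sample gives
$$V(\mu_0^n)\ge\mu_0^n(g^0)+\frac tn\sum_\kappa|W_\kappa|.$$
Here each $W_\kappa$ is a sum of $n$ independent variables, equal to $\pm1$ with probability $2/Z$ each and to $0$ otherwise. With $a=4n/Z\le n/N$, we have $\mathbb EW_\kappa^2=a$ and $\mathbb EW_\kappa^4\le a+3a^2$. Hölder's inequality gives $\mathbb E|W_\kappa|\ge a/\sqrt{1+3a}$. Hence the bias is at least $(mt/L)\min\{1,\sqrt{N/n}\}$. ∎

### 4.2. Construction of the cost and regularity of potentials

Let $\eta\le10^{-3}$ be a sufficiently small absolute constant. Put
$$
s_2=0.7,\qquad s_k=\Big(1-\frac1{k-1/2}\Big)^{1/2}\ \ (k\ge3),\qquad v_k=s_ke,\qquad r_k=\eta k^{-2}.
$$
The sets $D_k=B(v_k,r_k)\cup B(-v_k,r_k)$ are disjoint and lie in the open unit ball. We have $|u\cdot e|\ge0.69$ on $D_2$, and $|u\cdot e|\ge0.77$ on $D_k$ for $k\ge3$.

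Fix a smooth radial function $0\le\chi\le1$ that equals $1$ on $B(0,\frac14)$ and vanishes outside $B(0,\frac12)$. Define
$$
b_k(u)=\eta_k\sum_\pm\chi\Big(\frac{u\pm v_k}{r_k}\Big)|u\pm v_k|^{q_k},\qquad b=\sum_{k\ge2}b_k,\qquad h(u)=|u|^2+b(u).
$$
Choose $\eta_k>0$ so small that
$$
b_k(u)\le\min\{r_k^2/4,\ \eta(1-|u|)_+^2\},\qquad\operatorname{Lip}(b_k)\le\eta k^{-2},\qquad b_k+2^{-k}|\cdot|^2\text{ is convex}.\tag{4.5}
$$
The last requirement can be met because $b_k$ is convex near $\pm v_k$ and smooth elsewhere.

Now $h-|\cdot|^2/2$ is convex, and $h=|\cdot|^2$ outside $\Omega$, so $h$ is admissible. The assertions of Theorem 2.1 about the Lipschitz constant and $C^1$ regularity follow from (4.5).

Let $H_K=\bigcup_{k>K}D_k$. The key point is that, with $K$ classes, two displacements in one tight tuple cannot both reach $H_K$.

**Lemma 4.2.** *In a tight tuple of a potential with $K$ classes, the displacements $u_j=x_j-z$ lie in $\Omega$, and at most one of them lies in $H_K$.*

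*Proof.* Put $a_j=g_j(x_j)-h(u_j)$, so that $\sum_{j\in A}a_j=1$. Feasibility at $z+w$ gives
$$
\sum_{j\in A'}\big(a_j+h(u_j)-h(u_j-w)\big)\le1\qquad(A'\subset A,\ w\in\mathbb R^d).\tag{4.6}
$$
Taking $A'=A\setminus\{j\}$ and $w=0$ gives $a_j\ge0$. Taking $A'=\{j\}$ and $w=u_j$ gives $a_j+|u_j|^2\le1$. In particular, $u_j\in\Omega$.

Suppose that $u_1,u_2\in H_K$, and let $m=|A|\le K$. By symmetry, assume $u_1\cdot e\ge0.77$.

*The other classes avoid all singularities.* For $j\ne1$, apply (4.6) with $A'=\{1,j\}$ and $w=(u_1+u_j)/2$. Since $0\le b\le\eta$, we get $|u_1+u_j|^2\le2+4\eta<1.42^2$. Hence $u_j\cdot e\le0.65$. It follows that $u_2\cdot e\le-0.77$, and the same argument with $u_2$ gives
$$|u_j\cdot e|\le0.65\qquad(j\ne1,2).\tag{4.7}$$

*The displacements almost balance.* By (4.6) with $A'=A$, the point $w=0$ minimizes $\sum_jh(u_j-w)$. So there are $\xi_j\in\partial h(u_j)$ with $\sum_j\xi_j=0$. For $j\ne1,2$, (4.7) gives $\xi_j=2u_j$. For $j=1,2$, (4.5) gives $|\xi_j-2u_j|\le\eta/m^2$. Therefore $|\sum_ju_j|\le\eta/m^2$.

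*Class 1 has moved too far.* Apply (4.6) with $A'=A\setminus\{1\}$ and $w=-u_1/(m-1)$. This gives
$$
a_1\ge\sum_{j\ne1}\big(2u_j\cdot w-|w|^2-b(u_j-w)\big)\ge\frac{|u_1|^2}{m-1}-\frac{2\eta}{m^2}-\sum_{j\ne1}b(u_j-w).
$$
Both $1-|u_2|$ and $|w|$ are at most $2/m$, so $b(u_2-w)\le16\eta/m^2$. By (4.7), the other terms of the last sum vanish unless $|w|\ge0.04$, which requires $m\le26$. Each of them is at most $\eta$. Thus the total error is at most $C\eta/m^2$, with $C$ absolute. Since $a_1+|u_1|^2\le1$,
$$|u_1|^2\le1-\frac1m+\frac{C\eta}{m^2}.$$
On the other hand, $u_1\in D_k$ for some $k\ge m+1$, so
$$|u_1|^2\ge1-\frac1{m+1/2}-\frac{2\eta}{m^2}\ge1-\frac1m+\frac{1/3-2\eta}{m^2}.$$
These bounds contradict each other when $(C+2)\eta<1/3$. ∎

A single class that reaches $H_K$ does no harm, because its potential inherits regularity from the others. This resembles the lower complexity adaptation of [8]. The final reduction to concave functions follows [3, 10].

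**Lemma 4.3.** *The logarithm of the $t$-covering number of $\mathcal S_K$ in $C(\Omega\times\mathcal Y)$ is $\lesssim t^{-d/q_K}$ for $0<t\le1$.*

*Proof.* Write $q=q_K$. For $u\in\Omega\setminus H_K$, there is $\zeta$ with $|\zeta|\le C$ such that
$$h(u+w)\le h(u)+\zeta\cdot w+C|w|^q\qquad(|w|\le2).\tag{4.8}$$
Indeed, on bounded sets, $|\cdot|^2+\sum_{k\le K}b_k$ has a $(q-1)$-Hölder gradient if $q>1$, and is Lipschitz if $q=1$. For $k>K$, the inequality $b_k(u+w)>0$ forces $|w|\ge r_k/2$. By (4.5) and disjointness of the supports, $\sum_{k>K}b_k(u+w)\le|w|^2$.

Let $g\in\mathcal S_K$, and take a tight tuple containing $(x,i)$. Compare it with the tuple in which $x$ is moved by $w$, and with the tuple in which both $x$ and $z$ are moved by $w$. Feasibility gives
$$
g_i(x+w)-g_i(x)\le\min\Big\{h(u_i+w)-h(u_i),\ \sum_{j\ne i}\big(h(u_j-w)-h(u_j)\big)\Big\}.
$$
By Lemma 4.2, (4.8) applies to every term of at least one of these two expressions. Hence
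$$g_i(x+w)\le g_i(x)+\zeta_x\cdot w+C|w|^q\qquad(|w|\le2),\qquad|\zeta_x|\le C.$$

Choose $\lambda\asymp t^{1-2/q}$ so that $C|w|^q\le t+\lambda|w|^2$ for all $w$, and set
$$\phi(y)=\inf_{x\in\Omega}\{g_i(x)+t+\zeta_x\cdot(y-x)+\lambda|y-x|^2\}.$$
Then $g_i\le\phi\le g_i+t$ on $\Omega$. The function $\phi-\lambda|\cdot|^2$ is concave, and its supremum norm and Lipschitz constant on $[-1,1]^d$ are $\lesssim\lambda$. Lemma A.1(i) now bounds the entropy of each component by a multiple of $(\lambda/t)^{d/2}\asymp t^{-d/q}$. ∎

### 4.3. Rates for a fixed number of classes

*Proof of Theorem 2.1.* The upper bounds follow from Lemma 4.3, Lemma A.1(ii) and (3.3).

For the lower bounds, take the design with $m=1$, $L=K$, $v=v_K$, $\xi=2v$ and $\ell(y)=\xi\cdot y$. Then
$$\psi(w)=|w|^2+\eta_K|w|^{q_K}\qquad(|w|\le r_K/4).\tag{4.9}$$
Fix a small $r\le r_K/4$. For $\rho$ at most a small multiple of $r$, choose $P\subset2\rho\mathbb Z^d\cap B(0,r)$ consisting of $J\gtrsim\rho^{-d}$ pairs. Put $t=\eta_K\rho^{q_K}$. Then $\psi(\pm2\rho e)\lesssim t$, and (P) applies to all $y,y'\in P$.

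We check (3.1) for $g^0+t\varepsilon_\sigma$. Each class $i\ge3$ contributes at most $1/K$. If $A$ contains both or neither of the classes $1,2$, the total is therefore at most $|A|/K\le1$.

Otherwise $a=|A|$ lies in $[1,K-1]$. Since $h\ge|\cdot|^2$, the total is at most
$$
\frac aK+|v|^2-\min_z\big\{|v-z|^2+(a-1)|z|^2\big\}+O(r)=\frac aK+\frac{|v|^2}a+O(r).
$$
This is less than $1$ for small $r$, because $|v|^2<1-1/K\le a(1-a/K)$.

Lemma 4.1 applies. Taking $\rho\asymp n^{-1/d}$ gives the lower bound $n^{-q_K/d}$, and taking $\rho$ constant gives $n^{-1/2}$. ∎

*Proof of Proposition 2.2.* A learner for $K+1$ classes yields one for $K$ classes by adding its last coordinate to its first. This gives monotonicity. The upper bound is contained in Theorem 2.4. It remains to bound $\mathcal E_2$ from below.

Choose $r\le\frac12$ with $h\le\frac14$ on $B(0,r)$, and $\lambda>0$ with $\lambda r^2<\min_{|u|=r}h(u)$. Then $h-\lambda|\cdot|^2$ attains its minimum over $B(0,r)$ at an interior point $v$. With $\xi=2\lambda v$, we obtain
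$$\psi(w)\ge\lambda|w|^2\qquad\text{for }|w|\le r':=r-|v|.$$

Let $\rho\le r'/2$ and $t=\lambda\rho^2$. By continuity, there is $w$ with $|w|\le\rho$ and $\psi(w)+\psi(-w)=t$. Take a $4\rho$-separated set of $N\gtrsim\rho^{-d}$ sites in $B(0,r'/2)$. For signs $\sigma_y$, put $u_y=v+\sigma_yw$, and let $\mu_\sigma$ be uniform on the $2N$ atoms $(y+u_y,1)$ and $(y-u_y,2)$.

Give these atoms the values $\frac12+h(u_y)+\xi\cdot y$ and $\frac12+h(u_y)-\xi\cdot y$, respectively. All values are at most $1$. By convexity, a class 1 atom from site $y$ and a class 2 atom from site $y'$ contribute to (3.1) at most
$$
1+\psi(\sigma_yw)+\psi(\sigma_{y'}w)-2\psi\Big(\frac{\sigma_y+\sigma_{y'}}2w+\frac{y-y'}2\Big).
$$
This equals $1$ if $y=y'$. Otherwise the last argument has norm in $[\rho,r']$, so the expression is at most $1$. The values are therefore feasible.

By (3.2), the excess risk of any $f$ is at least $\frac1{2N}\sum_yS_y(\sigma_y)$, where
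$$S_y(\theta)=1+2h(v+\theta w)-f_1^c(y+v+\theta w)-f_2^c(y-v-\theta w)\ge0.$$
Applying (3.1) at $z=y+w$ and $z=y-w$, in both cases to the points $(z+v,1)$ and $(z-v,2)$, gives $S_y(1)+S_y(-1)\ge2t$.

Choose $\rho\asymp n^{-1/d}$ so that $N\ge2n$, and draw the signs uniformly. Each site is unobserved with probability at least $\frac12$. On that event, its sign is uniform and independent of the learner's output. Hence $\mathcal E_2(n)\ge t/4\asymp n^{-2/d}$. ∎

### 4.4. The population-centered CLT

*Proof of Theorem 2.3.* Use the cost of Section 4.2 with $d=3$, $q_2=2$ and $q_k=5/4$ for $k\ge3$.

(i) By Lemmas 4.3 and A.1(ii), $\mathcal S_2$ is Donsker. We can therefore use the sandwich argument of [9, Section 4.3] without smoothing. Choose optimizers $g,g^n\in\mathcal S_2$ for $\mu,\mu^n$. Almost surely $\mu(g^n)\to V(\mu)$, so every locally uniform limit point of $(g^n)$ is an optimal potential for $\mu$. Compactness and uniqueness give $g^n\to g$ in $L^2(\mu)$. Moreover,
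$$(\mu^n-\mu)(g)\le V(\mu^n)-V(\mu)\le(\mu^n-\mu)(g^n).$$
By asymptotic equicontinuity, the outer terms differ by $o_{\mathbb P}(n^{-1/2})$. The classical CLT proves (i).

(ii) Let $s=s_3=\sqrt{3/5}$, $v=se$ and $\xi=2v$. For a small $r>0$, put $Q=[-r,r]^3$ and $Q^\pm=Q\pm2re$. Let the three classes have the common density $1/(5|Q|)$ on the boxes
$$(Q\cup Q^+)+v,\qquad(Q\cup Q^-)-v,\qquad Q.$$
On these boxes define
$$
g_1(y+v)=1-2s(r-y\cdot e)_+,\quad g_2(y-v)=1-2s(r+y\cdot e)_+,\quad g_3=\tfrac15+4sr.
$$

*Feasibility.* All values are at most $1$. By (4.1), the points $(y+v,1)$ and $(y'-v,2)$ together contribute at most
$$1-g_3-2\psi\big(\tfrac{y-y'}2\big).\tag{4.10}$$
This handles $A=\{1,2\}$ and $A=\{1,2,3\}$. For $A=\{1,3\}$ or $\{2,3\}$, the total is at most $\frac65-\frac12|v|^2+O(r)=\frac9{10}+O(r)<1$.

*Optimality and uniqueness.* Every potential $g'$ satisfies $g_1'\le1$ on $Q^++v$, $g_2'\le1$ on $Q^--v$, and
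$$g_1'(y+v)+g_2'(y-v)+g_3'(y)\le\tfrac{11}5\qquad(y\in Q).$$
The function $g$ gives equality in all three. Integrating and using (3.2), we find $V(\mu)=\mu(g)$. By continuity, every optimal $g'$ also gives equality throughout these sets.

For such a $g'$, replace the class 1 point in the tight tuple at $z=y$. We get
$$g_1'(y'+v)-g_1'(y+v)\le\xi\cdot(y'-y)+\psi(y'-y)\qquad(y,y'\in Q).$$
Since $\psi(w)=o(|w|)$, the difference $g_1'-g_1$ is constant on $Q+v$. It vanishes on the face shared with $Q^++v$, so the constant is zero. Likewise $g_2'=g_2$, and then $g_3'=g_3$.

*Bias.* Put $\rho=c_0n^{-1/3}$ and $t=\eta_3\rho^{5/4}$. Call an observation *isolated* if it has the form $(y'-v,2)$ with $y'\in Q$ and $y'\cdot e\ge0$, and no observation $(y+v,1)$ satisfies $|y-y'|<2\rho$. The first condition has probability $\frac1{10}$. For small $c_0$, a union bound shows that each observation is isolated with probability at least $\frac1{20}$.

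Raise $g_2$ by $2t$ at the isolated observations. For large $n$, the result is feasible on the sample. Indeed, (4.9) and (4.10) cover the sets containing classes 1 and 2. At isolated points, the sets $\{2\}$ and $\{2,3\}$ have a fixed positive slack. Hence
$$\mathscr R(\mu)-\mathbb E\mathscr R(\mu^n)\ge t/10\asymp n^{-5/12}.$$
Changing one observation changes $\mathscr R(\mu^n)$ by at most $1/n$, so its variance is at most $1/n$ by the Efron–Stein inequality. Chebyshev's inequality proves (ii). ∎

### 4.5. A growing number of classes

Put $q=p\wedge2$, so that $\beta=d/q$. Define
$$a=\beta_\infty-\beta=(1+d/p-d/q)_+,\qquad\Phi(t)=(K\wedge t^{-1})^a\,t^{-\beta}.$$

We first bound the fat-shattering dimension, whose definition is recalled in the appendix. The argument combines the constraint $\sum_if_i=1$ with a quantitative form of the non-crossing property of displacement interpolation [11].

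**Lemma 4.4.** *The class $\{f^c\}$ on $\Omega\times\mathcal Y$ has $\operatorname{fat}_t\lesssim\Phi(t)$ for $0<t\le1$. With $p=1$, this holds for every admissible cost.*

*Proof.* Let $t\le\frac14$, and let the points $(x_k,i_k)$ be $4t$-shattered with levels $\tau_k\le1-4t$. For each $k$, use a classifier whose transform is low at the $k$th point and high at all the others. A near-minimizer in its $c$-transform gives $y_k\in\mathbb R^d$ and $\alpha_k\ge0$ such that, with $v_k=x_k-y_k$,
$$
\alpha_k+h(v_k)\le\tau_k+t,\qquad\alpha_k+h(x_l-y_k)\ge\tau_l+4t\quad(l\ne k,\ i_l=i_k).
$$
In particular, $h(v_k)\le1$. For distinct $k,l$ with the same label,
$$h(x_l-y_k)+h(x_k-y_l)\ge h(v_k)+h(v_l)+6t.\tag{4.11}$$

Define
$$
M_k=\{w:h(v_k+2w)+h(v_k-2w)\le2h(v_k)+2t\},\qquad T_k=\tfrac12(x_k+y_k+M_k).
$$
For $w\in M_k$, convexity and $h\ge0$ give
$$h(v_k+w)+h(v_k-w)\le2h(v_k)+t,\qquad h(v_k-w)\le\tfrac32h(v_k)+t.\tag{4.12}$$

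Suppose $T_k$ and $T_l$ meet at a point with parameters $w_k$ and $w_l$. Then $x_l-y_k$ is the midpoint of $v_l-w_l$ and $v_k+w_k$, and symmetrically for $x_k-y_l$. By (4.12), the left side of (4.11) is at most $h(v_k)+h(v_l)+t$. Thus sets $T_k$ with the same label are disjoint.

Now let $f$ be a classifier whose transform is high at every point. For $z\in T_k$, (4.12) gives $h(x_k-z)\le\frac34h(v_k)+\frac t2\le1$. Consequently,
$$f_{i_k}(z)\ge\tau_k+4t-h(x_k-z)\ge\tfrac14\big(h(v_k)+t\big).$$
Put $\omega_k=1/K+t+h(v_k)$. The sets containing a given $z$ have distinct labels, so $\sum_k\omega_k\mathbf 1_{T_k}(z)\le5$. All of them lie in $\Omega+\{h\le1\}$. Integration gives
$$\textstyle\sum_k\omega_k|T_k|\lesssim1.\tag{4.13}$$

The set $M_k$ contains a ball of radius $\gtrsim\omega_k^{1/p}(t/\omega_k)^{1/q}$. For $p=1$, this follows from local Lipschitz continuity of $h$. For $1<p\le2$, the second difference of $h$ with increment $w$ is $\lesssim|w|^p$. For $p>2$, it is $\lesssim(|v_k|+|w|)^{p-2}|w|^2$, and $|v_k|\le\omega_k^{1/p}$.

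Since $K^{-1}\vee t\le\omega_k\le2$, it follows that
$$\omega_k|T_k|\gtrsim\omega_k^{1+d/p-d/q}\,t^{d/q}\gtrsim1/\Phi(t).$$
By (4.13), $\operatorname{fat}_{4t}\lesssim\Phi(t)\lesssim\Phi(4t)$. ∎

*Proof of Theorem 2.4.* Let $\varphi(t)=t\min\{1,\sqrt{\Phi(t)/n}\}$. By Lemma 4.4, Lemma A.2 and (3.3),
$$\max\{\mathcal E_K(n),\mathcal B_K(n)\}\lesssim\int_0^1\varphi(t)\,\frac{dt}t.\tag{4.14}$$
The same bound holds for every empirical risk minimizer.

*The design.* Let $t\le c_0$, where $c_0$ is a small constant. Take $m=\lfloor\min\{K/2,c_0/t\}\rfloor$ if $a>0$, and $m=1$ otherwise. Put $L=2m$ and $R=L^{-1/p}$. If $p\le2$, take $v=\xi=0$. If $p>2$, take $v=Re/4$ and $\xi=\nabla h(v)$. In both cases,
$$c_1R^{p-q}|w|^q\le\psi(w)\le C_1R^{p-q}|w|^q\qquad(|w|\le R/8).$$
Define $\rho$ by $c_1R^{p-q}\rho^q=t$. Then $(\rho/R)^q\le2c_0/c_1$ is small, and $\psi(\pm2\rho e)\lesssim t$.

There are $\gtrsim R^{-d}$ centers $o\in3R\mathbb Z^d\cap B(0,\frac12)$. In each ball $B(o,R/8)$, choose $\gtrsim(R/\rho)^d$ disjoint pairs from $2\rho\mathbb Z^d$, and put $\ell(y)=\xi\cdot(y-o)$. All atoms lie in $\Omega\times\mathcal Y$, and
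$$N\gtrsim m\rho^{-d}\asymp m^{1+d/p-d/q}\,t^{-d/q}\asymp\Phi(t).$$

*Feasibility.* We have $h(v),|\ell|\le1/(16L)$ and $t\le1/(2L)$. So every value of $g^0+t\varepsilon_\sigma$ is at most $2/L$.

Consider two atoms of classes $2j-1$ and $2j$. If they come from the same ball, they contribute at most $2/L$ to (3.1), by (P). If they come from different balls, they are at distance at least $2R$. Their two costs then sum to at least $2R^p=2/L$, and they again contribute at most $2/L$. Summing over $j\le m$ proves feasibility.

Lemma 4.1 bounds both quantities below by a multiple of $\varphi(t)$ for $t\le c_0$. Since $\varphi(c_0t)\ge c_0\varphi(t)$,
$$\min\{\mathcal E_K(n),\mathcal B_K(n)\}\gtrsim\varphi^*:=\max_{0<t\le1}\varphi(t).$$

*Comparison.* As a function of $\log t$, $\log\varphi$ is concave and piecewise linear, with slopes among $1$, $1-\beta/2$ and $1-\beta_\infty/2$. If none is zero, the integral in (4.14) is $\lesssim\varphi^*$. In every case it is at most $1/n+\varphi^*\log n$, and $\varphi^*\ge n^{-1/2}$.

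It remains to evaluate $\varphi^*$.

- If $\beta_\infty\le2$, the maximum is at $t=1$ and equals $n^{-1/2}$.
- If $\beta\le2<\beta_\infty$, it is at $t=\max\{1/K,n^{-1/\beta_\infty}\}$ and equals $\min\{K^{\beta_\infty/2-1}n^{-1/2},\,n^{-1/\beta_\infty}\}$.
- If $\beta>2$, it is at the solution of $\Phi(t)=n$ and equals $\min\{(K^a/n)^{1/\beta},\,n^{-1/\beta_\infty}\}$.

In each case, this is the stated rate. ∎

## 5. Conclusion and future work

Over the cost class of [9], the rate $n^{-1/d}$ cannot be improved for fixed $K$ and $d\ge3$, and it becomes $n^{-1/(d+1)}$ when $K$ is unrestricted. For an individual cost in dimension $d\ge5$, the binary exponent constrains the multiclass exponents only through monotonicity. Population centering can also fail on passing from two classes to three.

Two questions remain open. The first is whether the logarithms at the critical exponents are needed, notably for the quadratic cost in the plane with unbounded $K$. The second concerns the learner in Theorem 2.1, which uses a saturated potential. We do not know whether every empirical risk minimizer attains the same rate.

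## Appendix A. Entropy bounds

Let $\mathcal G$ be a class of measurable $[0,1]$-valued functions, separable in the supremum norm.

**Lemma A.1.**

*(i) [2] The concave functions on $[-1,1]^d$ whose supremum norm and Lipschitz constant are at most $\lambda$ have $t$-entropy at most $C_d(\lambda/t)^{d/2}$ in the supremum norm.*

*(ii) ([16]; see also [8, proof of Theorem 2.2].) If the supremum-norm $t$-entropy of $\mathcal G$ is $\lesssim t^{-\beta}$, then, uniformly in $\mu$,*
$$\mathbb E\sup_{g\in\mathcal G}|(\mu^n-\mu)(g)|\lesssim n^{-1/(\beta\vee2)},$$
*with an extra factor $\log n$ if $\beta=2$. The class is Glivenko–Cantelli, and it is Donsker if $\beta<2$.*

A finite set is *$t$-shattered* by $\mathcal G$ if there are levels $\tau_x$ such that, for each subset, some $g\in\mathcal G$ satisfies $g(x)\ge\tau_x+t$ on that subset and $g(x)\le\tau_x$ on its complement. The largest size of such a set is $\operatorname{fat}_t$.

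**Lemma A.2.** *There is an absolute constant $C$ such that*
$$
\mathbb E\sup_{g\in\mathcal G}|(\mu^n-\mu)(g)|\le\frac C{\sqrt n}\Big(1+\int_0^1\sqrt{n\wedge\operatorname{fat}_t}\,dt\Big).
$$

*Proof.* Let $D(t)$ be the supremum of the $L^2(Q)$ packing entropies over finitely supported probability measures $Q$. Rudelson and Vershynin [14, Theorem 1.2] prove that, for every function class,
$$\int_0^\infty\sqrt{D(t)}\,dt\le C\int_0^\infty\sqrt{\operatorname{fat}_t}\,dt.$$
Apply this to the restriction of $\mathcal G$ to the sample, which shatters at most $n$ points. Symmetrization and Dudley's inequality give the claim. ∎
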